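# The Exact Threshold for Continuous Dot-Product Decomposition of Permutation-Invariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

DuMLP-Pin writes a permutation-invariant $s\times t$ feature matrix of $N$ points in $\mathbb R^p$ as the dot-product of two permutation-equivariant functions. Its main theorem gives the condition $\min\{s,t\}\le N$. That theorem holds only for distinct points, and it allows discontinuous factors, which a continuous network cannot compute. We determine the exact threshold for continuous factors, for every $N$ and $p$. It is $N$ on the line and the binary digit sum of $N$ in the plane. For $p\ge3$ it is the minimum, over primes $q\le N$, of the base-$q$ digit sum of $N$ less an explicit correction of $0$ or $1$. For $p\ge4$ the correction is read from the digits, and for $p=3$ it is decided by a quadratic form over $\mathbb F_q$. Above the threshold, some constant target cannot be approximated better than by zero.

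## 1 Introduction

A feature of a set must not depend on the order of its elements. DuMLP-Pin (Fei et al. 2022) achieves this by multiplying two permutation-equivariant matrices:
$$f(X)=g^{(1)}(X)^Tg^{(2)}(X),\qquad g^{(1)}(X)\in\mathbb R^{N\times s},\quad g^{(2)}(X)\in\mathbb R^{N\times t}. \tag{1}$$
Theorem 1 of Fei et al. asserts that all invariant $f:\mathbb R^{N\times p}\to\mathbb R^{s\times t}$ have this form exactly when $N\ge\min\{s,t\}$. Their proof chooses an ordering of each input set. The resulting factor is not well defined at repeated points, and it need not be continuous elsewhere. The factors computed by the network are continuous, so the theorem does not tell us what the network can represent.

This paper solves the continuous problem. Its contributions are the following.

- We correct the domain of the original theorem and reduce its continuous version to the existence of equivariant orthonormal frames.
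- We compute the exact threshold for all $N$ and $p$. Equivalently, we find the largest number of independent sections of the permutation bundle over every Euclidean configuration space.
- We determine when every free complex of the symmetric group admits an equivariant frame of a given size.

For $p\ge2$ the threshold is at most $\log_2(N+1)$. It equals $3$ for sets of 784 pixels and $1$ for clouds of 1,024 points. All proofs are in the appendix.

## 2 Related Work

### 2.1 Permutation-Invariant Networks

Deep Sets (Zaheer et al. 2017) obtains invariance by summation, and Wagstaff et al. (2019) showed that continuity changes the latent dimension it needs. Dym, Lawrence, and Siegel (2024) proved that point clouds in dimension at least two have no continuous canonical ordering. A decomposition (1) asks for less than an ordering, so their result does not determine the threshold.

### 2.2 Equivariant Topology

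Characteristic classes of the permutation bundle were used by Cohen and Handel (1978). Splitting a configuration into clusters of prime-power size is a standard way to obtain digit-sum bounds (Vassiliev 1988; Karasev 2009). Our upper bounds by the uncorrected digit sums are applications of that method, and we claim no novelty for them.

The closest existence results concern a nowhere-zero equivariant vector with coordinate sum zero. Together with the constant vector, it gives a frame of size two. Blagojević and Ziegler (2014) showed that such a vector exists in the plane exactly when $N$ is not a prime power. Avvakumov and Kudrya (2021) constructed one on every compact free space when $N$ is neither a prime power nor twice one. We treat frames of every size, with no excluded $N$.

Extending arguments of Özaydin and Crabb, Baris (2026) proved that equivariant maps can be detected on Sylow subgroups in the stable range, and used this to compute the Schwarz genus of configuration spaces. Our planar case is of this stable kind. Every case with $p\ge3$ lies outside that range, and the corrections in our formula are failures of Sylow detection. To handle them we use the higher-limit method of Jackowski, McClure, and Oliver (1992) and the homology operations of Cohen (1976).

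## 3 Continuous Dot-Product Decomposition

### 3.1 Problem Formulation

Let $N\ge2$, and let $G=S_N$ be the group of $N\times N$ permutation matrices. Let $F_{p,N}\subset\mathbb R^{N\times p}$ consist of the matrices with pairwise distinct rows.

**Definition 1.** A function $f$ is *invariant* if $f(PX)=f(X)$ for all $P\in G$. A function $g$ is *equivariant* if $g(PX)=Pg(X)$ for all $P\in G$.

The theorem of Fei et al. should read as follows.

**Proposition 1.** *Impose no continuity. Every invariant function on $\mathbb R^{N\times p}$ has a decomposition (1) with equivariant factors if and only if $\min\{s,t\}=1$. On $F_{p,N}$ the condition is $\min\{s,t\}\le N$.*

We therefore work on $F_{p,N}$.

### 3.2 Reduction to Orthonormal Frames

**Definition 2.** Let $V_k=\{U\in\mathbb R^{N\times k}:U^TU=I\}$. A *$k$-frame* is a continuous equivariant map to $V_k$. Let $\sigma(p,N)$ be the largest $k$ for which $F_{p,N}$ has a $k$-frame.

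**Lemma 1.** *If $\min\{s,t\}\le\sigma(p,N)$, every continuous invariant $f:F_{p,N}\to\mathbb R^{s\times t}$ has a decomposition (1) with continuous equivariant factors, one of which is independent of $f$.*

*Otherwise, let $I_{s,t}$ be the rectangular identity matrix. There is a compact $K\subset F_{p,N}$ such that all continuous equivariant factors satisfy*
$$\max_{X\in K}\big\|g^{(1)}(X)^Tg^{(2)}(X)-I_{s,t}\big\|_{\rm op}\ge1 .$$

### 3.3 The Exact Threshold

For a prime $q\le N$, let $\alpha_q(N)$ be the sum of the base-$q$ digits of $N$. Write this expansion as
$$N=q^{i_1}+\dots+q^{i_k},\qquad k=\alpha_q(N). \tag{2}$$
For a set $J$ of $k$ nonnegative integers, let $n_J$ count the orderings $(j_1,\dots,j_k)$ of $J$ with $j_r\le i_r$ for every $r$. Put $d_J=\sum_r i_r-\sum_{j\in J}j$. Only finitely many $n_J$ are nonzero, so
$$\Phi_{q,N}(y)=\sum_J(-1)^{d_J}\,n_J\,y_J^2$$
is a quadratic form over $\mathbb F_q$. For $p\ge3$ define
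$$\delta_q(p,N)=\begin{cases}0&\text{if every base-}q\text{ digit of }N\text{ is }0\text{ or }1,\\ 0&\text{if }p=3\text{ and }\Phi_{q,N}\text{ takes the value }1,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Every continuous invariant $f:F_{p,N}\to\mathbb R^{s\times t}$ is a dot-product (1) of continuous equivariant functions if and only if $\min\{s,t\}\le\sigma(p,N)$, and*
$$\sigma(p,N)=\begin{cases}N,&p=1,\\ \alpha_2(N),&p=2,\\ \displaystyle\min_{q\le N\text{ prime}}\big(\alpha_q(N)-\delta_q(p,N)\big),&p\ge3.\end{cases}$$

The digit sums appear because a Sylow $q$-subgroup of $G$ fixes a subspace of $\mathbb R^N$ of dimension $\alpha_q(N)$. If a frame attains this size for odd $q$, the Euler class of its orthogonal complement is a square root of a Pontryagin class. The correction $\delta_q$ records whether such a root exists modulo $q$. Most of the proof is spent computing this condition and showing that there is no further obstruction.

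### 3.4 Further Discussion

**Other input spaces.** The frames for $p\ge4$ use only the freeness of the action.

**Theorem 2.** *Every free $G$-CW complex has a $k$-frame if and only if, for each prime $q\le N$, we have $k\le\alpha_q(N)$, with strict inequality whenever a base-$q$ digit of $N$ exceeds $1$.*

**Higher-order decompositions.** Fei et al. also decompose tensors of shape $c_1\times\dots\times c_n$ into $n$ equivariant factors. Grouping the factors by row-wise Kronecker products gives a decomposition (1). So if every continuous invariant target has continuous factors, then
$$\min\Big\{\prod_{j\in C}c_j,\ \prod_{j\notin C}c_j\Big\}\le\sigma(p,N)\quad\text{for all }C\subset\{1,\dots,n\}.$$
This replaces $N$ by $\sigma(p,N)$ in their flattening bound.

**Scope.** As in the original theorem, the factors range over all equivariant functions, not only row-wise MLPs. The impossibility statement covers every continuous aggregation block, including those with set-wise softmax. It concerns the matrix produced by the block, before any nonlinear classifier is applied.

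## 4 Examples

The table includes the set sizes used in the four main experiments of Fei et al.

| $N$ | $\sigma(2,N)$ | $\sigma(3,N)$ | $\sigma(p,N)$, $p\ge4$ |
|---|---|---|---|
| 6 | 2 | 2 | 1 |
| 10 (CelebA) | 2 | 1 | 1 |
| 189 | 6 | 3 | 2 |
| 784 (MNIST) | 3 | 3 | 3 |
| 1,024 and 2,048 (point clouds) | 1 | 1 | 1 |

For $N=2q$ with $q$ odd, the form is $-2y^2$. It takes the value $1$ for $q=3$ but not for $q=5$.

For $189=3^3+3^4+3^4$, the set $J=\{2,3,4\}$ has coefficient $4=1$ in $\mathbb F_3$. Every other prime gives a digit sum of at least $5$.

For $784$ the binary digit sum is $3$, and every odd prime gives at least $4$.

## 5 Conclusion

We have determined when continuous invariant matrix functions factor as dot-products of continuous equivariant ones. The answer depends on the prime-base expansions of the set size, and it is independent of the element dimension from $p=4$ on. The frames are obtained by obstruction theory, and we do not give an efficient way to compute them.

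## Appendix A: Theoretical Analysis

### A.1 Notation and Cited Results

Let $B_{p,N}=F_{p,N}/G$, and let $\xi=F_{p,N}\times_G\mathbb R^N$ be the permutation bundle. Write $\xi=\zeta\oplus\mathbb R$, where $\zeta$ consists of the vectors with sum zero. A $k$-frame is a choice of $k$ orthonormal sections of $\xi$.

A superscript $\pm$ means that coefficients are twisted by the sign character. Euler classes $e(\nu)$ are twisted by the orientation character of $\nu$. We write $\wp_m$ for the $m$-th Pontryagin class, so that $e(\nu)^2=\wp_m(\nu)$ when $\nu$ has rank $2m$.

Placing configurations in disjoint balls defines a *cluster map* $\mu:\prod_rB_{p,n_r}\to B_{p,\sum n_r}$, with $\mu^*\xi=\prod_r\xi$. If there are at least two clusters, then $\mu^*\zeta$ has a nowhere-zero section: assign to each point the index of its cluster, and subtract the mean.

We use the following results.

**(R1)** (Blagojević and Ziegler 2014, Theorem 3.13 and §4; see also Baris 2026, Proposition 5.1.) The space $F_{p,N}$ equivariantly deformation retracts onto a finite free $G$-CW complex $K_{p,N}$ of dimension $(p-1)(N-1)$. If $n$ is a power of a prime $q$, then $e(\zeta)^{p-1}$ is nonzero modulo $q$ on $B_{p,n}$.

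**(R2)** (Cohen 1976.) With coefficients $\mathbb Q$ or $\mathbb Q^\pm$, the cohomology of $B_{2,N}$ vanishes above degree $1$. The cohomology of $B_{3,N}$ is concentrated in degree $0$ for $\mathbb Q$, and in degree $2\lfloor N/2\rfloor$ for $\mathbb Q^\pm$.

**(R3)** (Bousfield and Kan 1972.) For a set $S$ of primes there is a localization $Z\mapsto Z_S$, functorial in both $Z$ and the ring $\mathbb Z_{(S)}$. On connected simple spaces it tensors the homotopy groups with $\mathbb Z_{(S)}$. It can also be applied fibrewise. We write $Z_{(q)}$ when $S=\{q\}$.

**(R4)** (Jackowski, McClure, and Oliver 1992, §§5–6.) Let $\mathcal O$ be the category of orbits $G/Q$ with $Q$ a $q$-subgroup. Let $\Pi$ be a contravariant functor from $\mathcal O$ to $\mathbb Z_{(q)}$-modules. There are groups $\Lambda^j(\Gamma;M)$, defined for finite $\Gamma$ and $\mathbb Z_{(q)}[\Gamma]$-modules $M$, with these properties.

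- If $\Lambda^j(N_G(Q)/Q;\Pi(Q))=0$ for all $Q$, then $\lim^j_{\mathcal O}\Pi=0$.
- If an element of order $q$ acts trivially on $M$, then $\Lambda^*(\Gamma;M)=0$.
- If $q^2\nmid|\Gamma|$, then $\Lambda^j(\Gamma;M)=0$ for $j\ge2$.

Cohen's results on homology operations are stated in A.4.

### A.2 Proofs of Proposition 1 and Lemma 1

By transposition we may assume $s\le t$.

***Sufficiency.*** Given an equivariant $U$ with values in $V_s$, take $g^{(1)}=U$ and $g^{(2)}=Uf$. These are continuous if $U$ and $f$ are.

For $s=1$, the constant vector $U=N^{-1/2}(1,\dots,1)^T$ works on all inputs. On $F_{p,N}$, for $s\le N$, let column $j$ of $U(X)$ be the indicator of the row of $X$ that is $j$-th in lexicographic order. This $U$ is continuous when $p=1$, so $\sigma(1,N)=N$.

***Necessity.*** The product (1) has rank at most $N$. If all rows of $X$ are equal, equivariance makes all rows of $g^{(1)}(X)$ equal, and the rank is at most $1$. Taking $f=I_{s,t}$ proves Proposition 1.

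For Lemma 1 take $K=K_{p,N}$. If the error is less than $1$ throughout $K$, then $g^{(1)}$ has rank $s$ there. Gram–Schmidt gives an $s$-frame on $K$, and the retraction extends it to $F_{p,N}$. ∎

### A.3 Frames One Prime at a Time

For $k<N$ the space $V_k$ is connected and simple. Matrices of determinant $1$ act on it by maps homotopic to the identity, so $G$ acts on its homotopy groups through the sign.

**Lemma 2 (Gluing).** *Let $k<N$. Let $Y=EG$, or let $Y=K_{p,N}$ with $p\in\{2,3\}$ and $k\ge2$. If there is a $G$-map $Y\to(V_k)_{(q)}$ for each prime $q\le N$, then $Y$ has a $k$-frame.*

**Proof.** Write $V=V_k$. We first check that
$$H^i(Y/G;\pi_i(V)\otimes\mathbb Q)=0\qquad(i\ge1).$$
This is clear for $EG$. For $p=2$ it follows from (R2), since $N\ge3$ and so $\pi_1(V)$ is finite. For $p=3$, note that $V=SO(N)/SO(N-k)$ can have rational homotopy in an even degree only in degree $N-k$. Since $N-k<2\lfloor N/2\rfloor$, (R2) again applies. By obstruction theory, any two $G$-maps from $Y$ to the rationalization $V_\emptyset$ are therefore $G$-homotopic.

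For disjoint sets of primes $S,T$, the sequence
$$0\to\mathbb Z_{(S\cup T)}\to\mathbb Z_{(S)}\oplus\mathbb Z_{(T)}\to\mathbb Q\to0$$
is exact. Hence the $G$-map from $V_{S\cup T}$ to the homotopy pullback of $V_S\to V_\emptyset\leftarrow V_T$ is a weak equivalence of underlying spaces. Equivariant maps from a free complex lift through such a map up to homotopy. So $G$-maps from $Y$ to $V_S$ and to $V_T$ yield one to $V_{S\cup T}$.

Let $S$ be the set of primes greater than $N$. A $G$-map $Y\to EG\to V_S$ exists, because the obstruction groups $H^{i+1}(G;\pi_i(V_S))$ vanish when $|G|$ is invertible. Now adjoin the finitely many remaining primes one by one. ∎

**Lemma 3 (Universal local frames).** *Let $q\le N$ be prime. Suppose that $k<\alpha_q(N)$, or that $k=\alpha_q(N)$ and all base-$q$ digits of $N$ are at most $1$. Then there is a $G$-map $EG\to(V_k)_{(q)}$.*

**Proof.** Let $Q$ be a $q$-subgroup with $\ell$ orbits on $\{1,\dots,N\}$. Then $V_k^Q$ is the space of orthonormal $k$-tuples in $(\mathbb R^N)^Q\cong\mathbb R^\ell$. The orbit sizes are powers of $q$ with sum $N$. Thus $\ell\ge\alpha_q(N)$, with equality only if the sizes are the terms of (2).

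If $\ell>k$, put $Z(Q)=V_k^Q$. If $\ell=k$, the orbits have distinct sizes, and listing them by size orients $(\mathbb R^N)^Q$. In that case let $Z(Q)\cong SO(k)$ consist of the positively oriented tuples.

A morphism $G/Q\to G/Q'$ induces a map $V_k^{Q'}\to V_k^Q$, $v\mapsto gv$, where $Q\le gQ'g^{-1}$. If $Q$ has $k$ orbits, so does $Q'$, and $g$ matches orbits of equal size. Hence $Z$ is a contravariant functor on $\mathcal O$. Its values are connected and simple, and $Z(1)=V_k$.

Let $E$ be a $G$-CW complex whose stabilizers are $q$-groups and whose fixed sets $E^Q$ are contractible for all $q$-subgroups $Q$. We build natural maps $E^Q\to Z(Q)_{(q)}$ cell by cell. Connectedness gives them on the $1$-skeleton. The cellular chains of $Q\mapsto E^Q$ form a projective resolution of the constant functor. So the remaining Bredon obstructions lie in
$$\lim\nolimits_{\mathcal O}^{\,i+1}\Pi_i,\qquad \Pi_i(Q)=\pi_i(Z(Q))\otimes\mathbb Z_{(q)},\quad i\ge1 .$$

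The group $\Gamma=N_G(Q)/Q$ acts on $Z(Q)$ through $O(\ell)$. Its subgroup of determinant $1$ has index at most $2$ and acts trivially on $\Pi_i(Q)$. If $q^2$ divides $|\Gamma|$, this subgroup contains an element of order $q$. Thus one of the last two statements of (R4) always applies, and $\Lambda^j(\Gamma;\Pi_i(Q))=0$ for $j\ge2$.

All the obstruction groups therefore vanish. Evaluating at $Q=1$ gives a $G$-map $E\to(V_k)_{(q)}$. Since $E$ is contractible, it receives a $G$-map from $EG$. ∎

**Lemma 4 (The plane).** *If $q$ is odd and $k=\alpha_2(N)\ge2$, there is a $G$-map $K_{2,N}\to(V_k)_{(q)}$.*

**Proof.** Choose $k'\in\{k,k+1\}$ with $r=N-k'$ odd. Then $r\ge1$ and $2r+1\ge N-1$. For $N=3$ this is immediate, and for $N\ge4$ it follows from $\alpha_2(N)\le N/2$.

The space $V_{k'}=SO(N)/SO(r)$ is an iterated bundle. Its factors are $SO(l+2)/SO(l)$ for odd $l\ge r$, together with $S^{N-1}$ if $N$ is even. Each $SO(l+2)/SO(l)$ is the unit tangent bundle of an even sphere, so it is $q$-locally $S^{2l+1}$. Hence $(V_{k'})_{(q)}$ is $(N-2)$-connected, and it receives a $G$-map from the $(N-1)$-dimensional free complex $K_{2,N}$. Drop a column if $k'>k$. ∎

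### A.4 Cup Squares in Dimension Three

In A.4 and A.5, fix an odd prime $q\le N$ and the expansion (2). Put $2m=N-k$ and $h=(q-1)/2$. Coefficients are $\mathbb F_q$ unless stated otherwise.

Consider
$$A=\bigoplus_nH_*(B_{3,n};\mathbb F_q^\pm),\qquad A'=\bigoplus_nH_*(B_{3,n};\mathbb F_q).$$
These are the homologies of the free $E_3$-algebras on a class $x_0$ of degree $1$ and a class $u_0$ of degree $2$. A class of *dimension* $d$ on $B_{3,n}$ has *weight* $n$. Its *degree* is $d+n$ in $A$ and $d+2n$ in $A'$. Up to sign, products are induced by cluster maps.

A homology class $w$ of $B_{3,q}$ defines an operation $\theta_w(a)$, the image of $w\otimes a^{\otimes q}$ under the structure map. Here $w$ has twisted coefficients when $a$ has odd degree. Choose generators $\chi$ of $H_{q-1}(B_{2,q};\mathbb F_q^\pm)$ and $\tau$ of $H_{2q-2}(B_{3,q})$, and regard $\chi$ also as a class on $B_{3,q}$. Set
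$$x_{j+1}=\theta_\chi(x_j),\qquad u_{j+1}=\theta_\tau(u_j),\qquad\lambda=\{x_0,x_0\},\qquad\rho=x_0\lambda^h,$$
where $\{\,,\}$ is the Browder bracket. The class $\lambda$ is represented by an antipodal pair moving over $S^2$.

We use these results of Cohen (1976, §§1–3). For algebras in chain complexes see also Galatius, Kupers, and Randal-Williams (2018, §16).

**(R5)** The homology of an $E_3$-algebra is a graded Poisson algebra with bracket of degree $2$, and $\{a,\{a,a\}\}=0$. Tensor products carry the tensor product Poisson structure.

The operation $\theta_\chi$ is a multiple of the lowest Dyer–Lashof operation on odd classes. Its values have zero bracket with every class, and the Cartan formula gives $\theta_\chi(ab)=\pm\theta_\chi(a)b^q$ for $a$ odd and $b$ even.

The operation $\theta_\tau$ is a multiple of the top operation. It satisfies $\theta_\tau(a+b)=\theta_\tau(a)+\theta_\tau(b)$ when $\{a,b\}=0$.

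**(R6)** The class $x_j$ is the image of a generator of $H_{q^j-1}(B_{2,q^j};\mathbb F_q^\pm)\cong\mathbb F_q$. The class $u_j$ generates $H_{2(q^j-1)}(B_{3,q^j})\cong\mathbb F_q$. The algebra $A'$ is generated by classes whose weights are powers of $q$. The twisted homology of $B_{3,q}$ vanishes above dimension $q-1$, and in that dimension it has the basis $x_1=\chi$, $\rho$.

For $j\le i$ put $z_{ij}=x_j\lambda^{(q^i-q^j)/2}$. This class has weight $q^i$ and dimension $q^i-1$. By (R1), (R6), and the section of $\mu^*\zeta$ in A.1,
$$\langle e(\zeta),z_{ii}\rangle\ne0,\qquad\langle e(\zeta),z_{ij}\rangle=0\quad(j<i). \tag{3}$$
For each $k$-element set $J$ with $b_J=\frac12\big(N-\sum_{j\in J}q^j\big)\ge0$, put
$$z_J=\lambda^{b_J}\prod_{j\in J}x_j\ \in H_{2m}(B_{3,N};\mathbb F_q^\pm).$$
The integer $b_J$ determines $J$. All sets with $n_J\ne0$ are included.

For a virtual bundle $\nu$ over $B$, let $\pi_s(B;\nu)$ be the group of stable homotopy classes of sections of the fibrewise one-point compactification $S^\nu$. This is twisted stable cohomotopy (Crabb and James 1998). Pulling back the Thom class gives a Hurewicz map to twisted cohomology, which commutes with transfers for finite coverings.

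**Lemma 5 (Realization).** *There are classes $\epsilon_J\in\pi_s(B_{3,N};\xi-\mathbb R^k)$ whose Hurewicz images $e_J$ satisfy $\langle e_J,z_J\rangle\neq0$, and $\langle e_J,z_{J'}\rangle=0$ when $b_J>b_{J'}$. Hence any prescribed values on the $z_J$ are attained by a Hurewicz image.*

**Proof.** Put $b=b_J$. Consider the finite covering of $B_{3,N}$ that divides the points into blocks of sizes $q^j$, $j\in J$, and an unordered collection of $b$ ordered pairs. We call these pairs *marked*. On this covering $\xi-\mathbb R^k$ is the sum of the bundles $\zeta$ of the blocks and one copy of $\mathbb R^2$ for each marked pair.

Identify $\mathbb R^2\cup\{\infty\}$ with the sphere of directions in $\mathbb R^3$, with $0$ pointing upward. The zero vector in each $\zeta$, together with the direction of each marked pair, defines a section of the compactified bundle. Let $\epsilon_J$ be its transfer.

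Up to sign, $z_{J'}$ is the image of a product class on $\prod_{j\in J'}B_{2,q^j}\times(S^2)^{b_{J'}}$. Place the clusters in disjoint vertical columns, with each planar cluster horizontal. Then two points can lie on a vertical line only if they form one of the $b_{J'}$ antipodal pairs.

Pull the covering back to this product. On a component where some marked pair is not one of the antipodal pairs, the section avoids zero and contributes nothing. This gives the vanishing for $b>b_{J'}$.

Now let $J'=J$. On the remaining components the marked pairs are exactly the antipodal ones. If a block meets two planar clusters, its bundle $\zeta$ has a nowhere-zero section, so again the contribution is zero. Otherwise the blocks are the clusters. This leaves $2^b$ components, one for each way of ordering the points within the pairs. Reversing a pair changes the sign of both the orientation of $\xi$ and the degree of the direction map, so these components contribute equally. By (3),
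$$\langle e_J,z_J\rangle=\pm2^b\prod_{j\in J}\langle e(\zeta),x_j\rangle\ne0.\qquad∎$$

Let $\Delta_*:H_*(B_{3,n})\to H_*(B_{3,n};\mathbb F_q^\pm)^{\otimes2}$ be induced by the diagonal. It is dual to the cup product of twisted classes.

**Lemma 6 (Diagonal).** *There are $\kappa,c_0,c_1,\ldots\in\mathbb F_q^\times$, with $-\kappa$ a square, such that*
$$\Delta_*u_i=c_i\sum_{j=0}^i\kappa^{\,i-j}\,z_{ij}\otimes z_{ij}.$$

**Proof.** The case $i=0$ is trivial.

*The case $i=1$.* Let $a_{rl}\in H^2(F_{3,q})$ be the pullback of the generator of $H^2(S^2)$ under the direction from point $r$ to point $l$. We have $a_{lr}=-a_{rl}$. By the Arnold–Cohen relations, a product of these classes is zero if its multigraph contains a cycle.

Put $\omega=a_{12}a_{34}\cdots a_{q-2,q-1}$. Let $\gamma$ be its transfer to $B_{3,q}$ with twisted coefficients, and let $e=e(\zeta)$. In Lemma 5 for $q$ points, $\gamma=\pm h!\,e_{\{0\}}$. That lemma and (3) show that $e,\gamma$ are dual to $\chi,\rho$ up to nonzero scalars. Since $\zeta$ is trivial on $F_{3,q}$, the projection formula gives
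$$e\gamma=0,\qquad\gamma^2=\sum_{g\in S_q}\operatorname{sgn}(g)\operatorname{tr}(\omega\cdot g\omega),$$
where $\operatorname{tr}$ is the untwisted transfer.

Let $C\le S_q$ be the stabilizer of the matching $\{12\},\{34\},\dots$. It has order $2^hh!$, which is prime to $q$, and $\operatorname{sgn}(g)\,g\omega=\omega$ for $g\in C$. So each summand depends only on $CgC$. A summand vanishes unless the two matchings together form a path through all $q$ vertices. The group $C$ acts simply transitively on the second matchings with this property. The corresponding $g$ thus form one double coset of size $|C|^2$, which contains the even permutation $r\mapsto r+1 \pmod q$. Therefore
$$\gamma^2=|C|^2\operatorname{tr}(a_{12}a_{23}\cdots a_{q-1,q}).$$

The product on the right is dual to the submanifold where the points lie on a vertical line in increasing order. Its transfer is dual to the locus of all vertical configurations, cooriented by the horizontal differences viewed as complex coordinates. This locus is the transverse zero set of the section of $\zeta\otimes\mathbb C$ given by the centred horizontal projections. So the transfer is the top Chern class of $\zeta\otimes\mathbb C$, which is $(-1)^h\wp_h(\zeta)=(-1)^he^2$.

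Thus $\gamma^2=(-1)^h|C|^2e^2$, and $e^2\ne0$ by (R1). Dualizing and using (R6) gives
$$\Delta_*\tau=c_1(\chi\otimes\chi+\kappa\,\rho\otimes\rho), \tag{4}$$
where $c_1\ne0$ and $\kappa$ is $(-1)^h$ times a nonzero square. If $h$ is even, then $-1$ is a square in $\mathbb F_q$. So $-\kappa$ is a square for either parity of $h$.

*Induction.* The diagonal of the little cubes operad makes a tensor product of $E_3$-algebras an $E_3$-algebra. Consider the $E_3$-map out of the free algebra that sends $u_0$ to $x_0\otimes x_0$. It induces $\Psi:A'\to A\otimes A$, which equals $\Delta_*$ up to signs depending only on weight and bidegree. By naturality, $\Psi(u_{i+1})=\theta_\tau(\Psi u_i)$.

For $a$ of odd degree, (4) gives
$$\theta_\tau(a\otimes a)=\pm c_1\big(\theta_\chi(a)\otimes\theta_\chi(a)+\kappa\,\theta_\rho(a)\otimes\theta_\rho(a)\big),$$
with a sign that depends only on the degree of $a$. Also $\theta_\rho(a)=\pm a\{a,a\}^h$.

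By (R5), the only nonzero bracket among $\lambda,x_0,x_1,\dots$ is $\{x_0,x_0\}=\lambda$. It follows that
$$\theta_\chi(z_{ij})=\pm z_{i+1,j+1},\qquad\theta_\rho(z_{i0})=\pm z_{i+1,0},\qquad\theta_\rho(z_{ij})=0\quad(j\ge1).$$
It also follows that distinct summands $z_{ij}\otimes z_{ij}$ of $\Psi u_i$ have zero bracket, so $\theta_\tau$ is additive on them. It commutes with scalars because $c^q=c$ in $\mathbb F_q$. For fixed $i$ all the $z_{ij}$ have the same degree. Applying $\theta_\tau$ term by term therefore gives the formula for $i+1$, with $c_{i+1}=\pm c_1c_i$. ∎

**Lemma 7 (Squares).** *Let $u=u_{i_1}\cdots u_{i_k}\in H_{4m}(B_{3,N})$. There are $c,\beta\in\mathbb F_q^\times$ such that, for all $e\in H^{2m}(B_{3,N};\mathbb F_q^\pm)$,*
$$\langle e^2,u\rangle=c\sum_J\kappa^{d_J}n_J\langle e,z_J\rangle^2,\qquad\langle\wp_m(\xi),u\rangle=c\beta^2 .$$
*The form $\sum_J\kappa^{d_J}n_Jy_J^2$ takes the value $\beta^2$ if and only if $\Phi_{q,N}$ takes the value $1$.*

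**Proof.** We have $u=\mu_*(u_{i_1}\times\dots\times u_{i_k})$ for the cluster map of (2). Put $c=\prod_rc_{i_r}$. All $z_{ij}$ have even dimension. So for any twisted class $e'$ of degree $2m$ on the product of the clusters, Lemma 6 gives
$$\langle e'^2,u_{i_1}\times\dots\times u_{i_k}\rangle=c\sum_{j_1\le i_1,\dots,j_k\le i_k}\kappa^{\sum_r(i_r-j_r)}\langle e',z_{i_1j_1}\times\dots\times z_{i_kj_k}\rangle^2 .$$

First take $e'=\mu^*e$. The product $\prod_rz_{i_rj_r}$ is zero if two $j_r$ coincide, because each $x_j$ has odd degree. Otherwise it is $\pm z_J$ with $J=\{j_1,\dots,j_k\}$. This proves the first formula.

Next take $e'=e(\zeta)\times\dots\times e(\zeta)$, whose square is $\mu^*\wp_m(\xi)$. By (3), exactly the term with all $j_r=i_r$ is nonzero. This proves the second formula.

The last statement follows by rescaling the variables, since $-\kappa$ is a nonzero square. ∎

### A.5 From a Square Root to a Section

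**Lemma 8 (Desuspension).** *Let $B$ be a finite connected complex of dimension at most $6m-2$, with $H^j(B;\mathbb Z_{(q)})=0$ for $j>4m$. Let $\eta$ be a Euclidean bundle of rank $2m+1$ over $B$. Suppose that some $\epsilon\in\pi_s(B;\eta-\mathbb R)$ has Hurewicz image $e$ with $e^2=\wp_m(\eta)$ in $H^{4m}(B;\mathbb Z_{(q)})$. Then the fibrewise $q$-localization of the unit sphere bundle $S(\eta)$ has a section.*

**Proof.** Localize all fibres and coefficients at $q$. Let $L\to B$ be the fibrewise loop space of $S^\eta$, with fibre $\Omega S^{2m+1}$. Let $a$ be the twisted class of degree $2m$ on $L$ obtained by looping the Thom class.

The double suspension $S^{2n-1}\to\Omega^2S^{2n+1}$ is $q$-locally $(2nq-3)$-connected (Serre 1953). So the stabilization map of $\Omega S^{2m+1}$ is at least $(6m+2)$-connected. Hence $\epsilon$ comes from a section $\varphi$ of $L$, and $\varphi^*a=e$.

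Define $\iota:S(\eta)\to L$ by sending $v$ to the loop $r\mapsto rv$, $r\in\mathbb R\cup\{\infty\}$. Over $S(\eta)$ we have $\eta=T\oplus\mathbb Rv$, where $T$ is the tangent bundle along the fibres. The adjoint of $\iota$ is the suspension of the zero section of $T$, so $\iota^*a=\pm e(T)$. In particular,
$$\iota^*\big(a^2-\wp_m(\eta)\big)=0. \tag{5}$$

On a fibre, $e(T)$ is twice a generator, so $\iota$ is an isomorphism on the $H^{2m}$ of fibres. Replace $\iota$ by an inclusion. The fibre pair $(\Omega S^{2m+1},S^{2m})$ then has cohomology $\mathbb Z_{(q)}$ in degrees $4m,6m,8m,\dots$ and zero elsewhere. The first group is generated by $a^2$, since $2$ is invertible. The monodromy sends $a$ to $\pm a$, so it acts trivially on this group.

The pair is $(4m-1)$-connected and $S^{2m}$ is $(2m-1)$-connected. By homotopy excision, for $j\le6m-2$,
$$\pi_j(\Omega S^{2m+1},S^{2m})\cong\pi_j(\Omega S^{2m+1}/S^{2m})\cong\pi_j(S^{4m}).$$
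The monodromy has degree one on the bottom cell of the quotient, so it acts trivially on all these groups.

The obstructions to deforming $\varphi$ into $S(\eta)$ therefore lie in $H^j(B;\pi_j(S^{4m}))$ with untwisted $q$-local coefficients. These groups vanish for $j\ne4m$. The one remaining obstruction is the pullback by $\varphi$ of the image in $H^{4m}(L)$ of a generator of $H^{4m}(L,S(\eta))\cong\mathbb Z_{(q)}$. By (5), the class $a^2-\wp_m(\eta)$ comes from this relative group. It comes from a generator, because it restricts to a generator on the fibre. Up to a unit, the obstruction is thus $e^2-\wp_m(\eta)=0$. ∎

**Lemma 9 (Local frames in dimension three).** *Let $k=\alpha_q(N)$. Suppose that a base-$q$ digit of $N$ exceeds $1$, that $\Phi_{q,N}$ takes the value $1$, and that $K_{3,N}$ has a $(k-1)$-frame. Then there is a $G$-map $K_{3,N}\to(V_k)_{(q)}$.*

**Proof.** Let $B=K_{3,N}/G$, and let $\eta$ be the orthogonal complement of the $(k-1)$-frame in $\xi$. It has rank $2m+1$, and $\eta-\mathbb R=\xi-\mathbb R^k$. We check the hypotheses of Lemma 8.

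*Dimension.* If $k=2$, then $N=2q^i\ge6$. If $k\ge3$, some $n_J$ is nonzero, so $N\ge\sum_{j\in J}q^j\ge(3^k-1)/2$. In both cases $N\ge3k$. Hence $\dim B=2N-2\le6m-2$.

*Cohomology.* By (R6), $H_*(B)$ is spanned by products of classes of $q$-power weight. A product with $\ell$ factors has $\ell\ge k$, and by (R1) its dimension is at most $2(N-\ell)$. So $H_j(B)=0$ for $j>4m$, and $H_{4m}(B)$ is spanned by $u$. It follows that $H^j(B;\mathbb Z_{(q)})=0$ for $j>4m$ and that $H^{4m}(B;\mathbb Z_{(q)})$ is cyclic. This group is finite by (R2), and $\wp_m(\eta)=\wp_m(\xi)$ generates it by Lemma 7.

*The square root.* By Lemmas 5 and 7 there is a class $\epsilon$ whose Hurewicz image satisfies $e^2=v\,\wp_m(\eta)$ for an integer $v\equiv1\pmod q$. As $q$ is odd, $v^{-1}$ is a square modulo every power of $q$. Multiplying $\epsilon$ by a suitable integer gives $e^2=\wp_m(\eta)$.

Lemma 8 now gives a section of the localized bundle $S(\eta)$. Appending a unit vector of $\eta$ to the $(k-1)$-frame defines a fibrewise map $S(\eta)\to K_{3,N}\times_GV_k$. Localize this map and compose it with the section. ∎

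### A.6 Proofs of Theorems 1 and 2

By Lemma 1 it remains to compute $\sigma(p,N)$. The case $p=1$ was settled in A.2.

***Sufficiency.*** Suppose that $k$ satisfies the condition of Theorem 2. Then $k\le\alpha_2(N)<N$, and Lemmas 2 and 3 give a $k$-frame on $EG$. Every free $G$-CW complex maps equivariantly to $EG$. This proves sufficiency in Theorem 2 and, by (R1), the lower bound on $\sigma(p,N)$ for $p\ge4$.

For $p\in\{2,3\}$, let $k$ be the value claimed in Theorem 1. A $1$-frame always exists, so assume $k\ge2$.

If $p=2$, Lemma 3 gives the local map at the prime $2$, and Lemma 4 gives it at odd primes.

If $p=3$, then $k-1<\alpha_q(N)$ for every $q\le N$, so a $(k-1)$-frame exists by the first paragraph. At each prime $q\le N$, Lemma 3 applies unless $k=\alpha_q(N)$ and some digit exceeds $1$. In that case $q$ is odd and $\delta_q(3,N)=0$. Thus $\Phi_{q,N}$ takes the value $1$, and Lemma 9 applies.

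In both cases Lemma 2 gives a $k$-frame.

***Necessity.*** Suppose that $F_{p,N}$ has a $k$-frame, where $p\ge2$. Its orthogonal complement $\nu$ has rank $N-k$ and the same Stiefel–Whitney and Pontryagin classes as $\xi$.

Pull $\xi$ back to the product of planar clusters given by the binary expansion of $N$. The class $w_{N-\alpha_2(N)}(\xi)$ becomes the cross product of the mod $2$ Euler classes of the bundles $\zeta$. This is nonzero by (R1). Hence $k\le\alpha_2(N)$, which settles $p=2$ and the prime $2$.

Let $p\ge3$, let $q\le N$ be odd, and put $2m=N-\alpha_q(N)$. Restriction to $B_{3,N}$ and Lemma 7 show that $\wp_m(\nu)\ne0$. So $N-k\ge2m$, that is, $k\le\alpha_q(N)$.

Suppose that $k=\alpha_q(N)$. Let $e$ be the restriction of $e(\nu)$ to $B_{3,N}$, reduced modulo $q$. Its coefficients are twisted by the sign, and $e^2=\wp_m(\xi)$. Lemma 7 gives
$$\sum_J\kappa^{d_J}n_J\langle e,z_J\rangle^2=\beta^2\ne0. \tag{6}$$
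Hence $\Phi_{q,N}$ takes the value $1$, and $\delta_q(3,N)=0$.

If $p\ge4$, the class $\lambda$ maps to zero in the homology of $B_{p,2}$, because $S^2$ bounds in $S^{p-1}$. So does every product with a factor $\lambda$ in the homology of $B_{p,N}$. Since $e$ is restricted from $B_{p,N}$, we get $\langle e,z_J\rangle=0$ whenever $b_J>0$. By (6), some $J$ has $b_J=0$. Then $N$ is a sum of distinct powers of $q$, and $\delta_q(p,N)=0$.

In every case $k\le\alpha_q(N)-\delta_q(p,N)$. This proves Theorem 1. Applying it to the free complex $K_{4,N}$ proves necessity in Theorem 2. ∎
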